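# How Much Waiting Can a Learner Avoid when the Population Reacts Slowly?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stateful performative prediction, a population needs about $\tau$ deployments to settle after the model changes. Izzo, Ying and Zou (2021) proposed inferring the settled response from transient data instead of waiting for it. With $T$ deployments and state estimates of accuracy $\varepsilon$, they bound the squared gradient of the long-term loss by $\widetilde O(T^{-1/5}+\varepsilon^{1/5})$, treating $\tau$ as a constant. We determine how much their idea can save. If the dynamics have controllability index at most $k$, we achieve the rate

$$\frac1T+\Big(\frac{\tau}{T}\Big)^{\frac{4k-2}{4k-3}}+\sqrt{\frac{\tau\varepsilon}{T}}+\varepsilon .$$

We prove that no randomized learner can improve any of these terms by a polynomial factor in all fixed dimensions. Waiting gives roughly $\tau/T+\varepsilon$. Transient data therefore improve the exponent of $\tau/T$ from $1$ to $2$ when the model acts directly on the whole state. One intermediate stage lowers it to $6/5$, and with no bound on $k$, waiting is essentially optimal.

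## 1 INTRODUCTION

Deploying a model can change the data on which it is evaluated (Perdomo et al., 2020), and the change is seldom immediate (Brown et al., 2022). Suppose a university publishes an admissions score. Students gradually change their study habits, and their grades respond to the new habits later still. The university cares about the loss of its score once this process has settled.

A cautious learner holds each model until the population settles, and then takes a finite-difference gradient step. If settling takes $\tau$ deployments, reaching gradient norm $g$ costs about $\tau/g^2$ deployments. Stateful PerfGD (Izzo et al., 2021) is designed to avoid this wait. It fits a local linear model of the dynamics and extrapolates to equilibrium, and in experiments it can finish in less than one settling time. Its convergence theorem treats $\tau$ as a constant, however, and does not say how much is saved. We answer this question with nearly matching upper and lower bounds.

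### 1.1 Our Contributions

The answer depends on the *lag* $k$, the number of stages through which the model's influence must pass to reach the whole state. We show that the number of deployments needed is governed by

$$\mathcal T_k(g)=\frac1{g^2}\Big(1+\tau g^{1/(2k-1)}+\frac{\tau\varepsilon}{g^2}\Big).\tag{1}$$

Each of the $g^{-2}$ descent steps pays for one deployment, for moving the population, and for measuring its velocity.

For every $\eta>0$, we construct populations of fixed dimension on which every learner needs $g^\eta\,\mathcal T_k(g)$ deployments (Theorem 1). We also give an algorithm that uses $O(\mathcal T_k(g))$ deployments (Theorem 2). For exact observations and large $\tau$, the exponents are as follows.

| Lag | Deployments | Squared gradient |
|---|---|---|
| $1$ | $\tau/g$ | $(\tau/T)^2$ |
| $2$ | $\tau/g^{5/3}$ | $(\tau/T)^{6/5}$ |
| $3$ | $\tau/g^{9/5}$ | $(\tau/T)^{10/9}$ |
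| unrestricted | $\tau/g^2$ | $\tau/T$ |

Estimation error is harmless while $\varepsilon\lesssim g^{2+1/(2k-1)}$. Beyond that point the advantage over waiting shrinks, and it vanishes at $\varepsilon\asymp g^2$.

### 1.2 Related Work

Ray et al. (2022) optimize convex long-term losses under geometrically decaying dynamics. For nonconvex losses, Liu et al. (2024) obtain a squared gradient of $\widetilde O(T^{-1/3})$ from individual Markovian samples. He et al. (2025) obtain $O(T^{-1/2})$ when the steady-state sensitivity is supplied. These upper bounds use observation models different from ours. Farina and Perdomo (2026) prove deployment lower bounds for a different goal, performative stability. We know of no earlier lower bound on how settling time, accuracy and lag combine.

Optimizing a steady state from transient measurements goes back at least to Bamberger and Isermann (1978). He et al. (2022) give rates for model-free feedback optimization, and Bianchi and Dörfler (2024) prove stability without timescale separation. Peregudin and Dinh (2026) study how long an experiment on a slow linear plant must last to certify stabilization.

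The static exponent $g^{-2}$ is known. Carmon et al. (2020) proved it in growing dimension. Ou et al. (2026) and Zhou et al. (2026) established it on the whole space in fixed dimension. These results count queries and do not bound the time that a query takes in a moving population. Our loss landscape borrows the nesting of hidden paths from Ou et al., and the treatment of lucky guesses from Carmon et al. We give a short version, wasteful in dimension, in which every step of progress requires reading a faint signal that is available only near equilibrium.

We also use three classical ideas: the cost of fast linear control (Seidman, 1988), quadratic drift as an obstruction to control (Sussmann, 1983; Beauchard and Marbach, 2018), and fully linear interpolation models (Conn et al., 2009).

## 2 PROBLEM SETUP

We use the interaction model of Izzo et al. At time $t$, the learner deploys $\theta_t\in\Theta=[-R,R]^{d_\theta}$. The state $\mu_t\in\mathbb R^{d_\mu}$ becomes

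$$\mu_t=m(\theta_t,\mu_{t-1})=\mu_{t-1}+\frac1\tau f(\theta_t,\mu_{t-1}).$$

The data distribution is $\mathcal N(\mu_t,I)$, and the learner receives an estimate $\hat\mu_t$ for every $t\ge0$. It knows the point loss $\ell$ and all numerical parameters, but it does not know $f$. Write

$$J(\theta,\mu)=\mathbb E_{Z\sim\mathcal N(\mu,I)}\,\ell(Z;\theta),\qquad \mathcal L^*(\theta)=J(\theta,\mu^*(\theta)),$$

where $\mu^*(\theta)$ is the fixed point of $m(\theta,\cdot)$. The goal is to output $\hat\theta\in\Theta$ with $\|\nabla\mathcal L^*(\hat\theta)\|\le g$.

We write $\psi=(\theta,\mu)$, $\psi^*(\theta)=(\theta,\mu^*(\theta))$ and $d=d_\theta+d_\mu$. The symbol $\partial_i$ denotes the derivative in the $i$-th argument. For a matrix with $n$ rows, $\sigma_{\min}$ denotes its $n$-th singular value.

### 2.1 Why Does the Lag Matter?

Here is the intuition for the exponent in (1). To learn the gradient at a new model, the learner must bring the population near that model's equilibrium, which is about $g$ away. An input of size $a$, applied for $\alpha\tau$ steps, moves the $k$-th stage of a cascade by about $a\alpha^k$. Curvature can push the same stage backward by $a^2\alpha$. The best net displacement is of order $\alpha^{2k-1}$, so the move takes $\tau g^{1/(2k-1)}$ steps.

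## 3 STEERED PERFGD

Our algorithm maintains an affine approximation $\hat f$ of $f$, with $\hat B=\partial_1\hat f$ and $\hat A=\partial_2\hat f$. At the current $\theta$, it solves $\hat f(\theta,\nu)=0$ for $\nu$ and forms

$$G=\nabla_\theta J(\theta,\nu)-(\hat A^{-1}\hat B)^\top\nabla_\mu J(\theta,\nu).\tag{2}$$

This is essentially the estimator of Stateful PerfGD. The difference is that we drive the population to the places where we want data. Set $\rho=c_1g$ and $\alpha=(\Gamma g)^{1/(2k-1)}$, for a small constant $c_1$ and a large constant $\Gamma$. There are three subroutines.

- **Measure**$(\theta')$ holds $\theta'$ for $n=1+\lfloor\tau\varepsilon/\rho^2\rfloor$ steps from the current time $t$. It returns $\bar\psi=(\theta',\frac1n\sum_{i=0}^{n-1}\hat\mu_{t+i})$ and $y=\tau(\hat\mu_{t+n}-\hat\mu_t)/n$.
- **Steer**$(\mu')$ deploys $\theta+u_1,\dots,\theta+u_k$, each for $\lceil\alpha\tau\rceil$ steps. Here $(u_1,\dots,u_k)$ has least norm among the inputs that would take $\hat\mu_t$ to $\mu'$ if $f$ were $\hat f$.
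- **Fit** takes pairs $(\bar\psi_j,y_j)_{j\ge0}$ and returns $\hat f(\psi)=y_0+[y_j-y_0]_j\,[\bar\psi_j-\bar\psi_0]_j^\dagger(\psi-\bar\psi_0)$.

> **Algorithm 1: Steered PerfGD**
>
> Set $\theta=0$ and initialize $\hat f$ as in Appendix A.3. Then repeat:
> 1. For each $\mathbf e=(\mathbf e^\theta,\mathbf e^\mu)\in\{0,\mathbf e_1,\dots,\mathbf e_d\}$, run Steer$(\nu+\rho\mathbf e^\mu)$ and then Measure$(\theta+\rho\mathbf e^\theta)$.
> 2. Fit a new $\hat f$ to these $d+1$ measurements, and recompute $\nu$ and $G$.
> 3. If $\|G\|\le3g/4$, output $\theta$. Otherwise set $\theta\leftarrow\theta-\rho G/\|G\|$ and recompute $\nu$.

## 4 THEORETICAL GUARANTEES

Fix $\Lambda\ge2$ and $k\ge1$, and let $\tau\ge4$. Our assumptions are:

1. $\|\partial_2m\|\le1-1/\tau$.
2. $f$ is $C^2$, and $\|\nabla f\|,\ \|\nabla^2f\|,\ \|f(0,0)\|,\ \|\mu_0\|\le\Lambda$.
3. $|\ell|,\ \|\nabla_\theta\ell\|,\ \|\nabla^2\mathcal L^*\|\le\Lambda$.
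4. $2\le R\le\Lambda$, and $\mathcal L^*(\theta)>\mathcal L^*(0)$ whenever $\|\theta\|_\infty\ge R-1$.
5. $\|\hat\mu_t-\mu_t\|\le\varepsilon$. The errors are otherwise arbitrary.
6. At every $\psi^*(\theta)$, the matrices $B=\partial_1f$ and $A=\partial_2f$ satisfy $\sigma_{\min}[B,AB,\dots,A^{k-1}B]\ge1/\Lambda$.

Assumptions 1–3 and 5 follow Izzo et al., normalized so that $\tau$ changes the speed of the population and leaves its equilibria alone. Assumption 4 keeps descent inside $\Theta$.

Assumption 6 defines the lag. Izzo et al. list a lower bound on $\sigma_{\min}(\partial_2m)$, and their appendix also uses one on $\sigma_{\min}(\partial_1m)$. The latter is the case $k=1$. Our hard instances have $\sigma_{\min}(\partial_2m)\ge1/4$ for every $k$.

Throughout, $c$, $C$ and $O(\cdot)$ may depend on $d,k,\Lambda,\eta$. They never depend on $\tau,\varepsilon,g,T$.

**Theorem 1.** *For every $k\ge1$ and $\eta\in(0,1)$, there are dimensions with $d\le k+O(\eta^{-2})$, where the implied constant is absolute, and constants $\Lambda,g_0>0$ with the following property. Let $\tau\ge4$, $\varepsilon\ge0$ and $0<g\le g_0$. For every randomized learner making $T\le g^\eta\,\mathcal T_k(g)$ deployments, some instance satisfying Assumptions 1–6 has*

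$$\mathbb P\big(\|\nabla\mathcal L^*(\hat\theta)\|>g\big)\ge\tfrac12 .$$

*If $\varepsilon\ge7g^2$, this holds for every $T$.*

**Theorem 2.** *Under Assumptions 1–6, if $g\le c$ and $\varepsilon\le cg^2$, Steered PerfGD outputs $\hat\theta$ with $\|\nabla\mathcal L^*(\hat\theta)\|\le g$ after $O(\mathcal T_k(g))$ deployments.*

Let $\mathcal R$ be the rate displayed in the abstract. Solving (1) for $g^2$ shows that $O(\mathcal R)$ is attainable. It also shows that for any fixed $\eta'>0$, the rate $\mathcal R^{1+\eta'}$ is unattainable in some fixed dimension, whenever $\mathcal R$ is small enough. In particular, for fixed $\tau$, both exponents $1/5$ of Izzo et al. can be raised to $1$, and no larger exponent is valid in all dimensions.

**Corollary 3.** *Without Assumption 6, waiting finds a $g$-stationary model in $O(\tau g^{-2}\log(1/g))$ deployments when $g\le c$ and $\varepsilon\le cg^2$. For every $\eta>0$, there is a fixed dimension in which $\tau g^{-2+\eta}$ deployments are necessary for small $g$, even with $\varepsilon=0$.*

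Some loss $g^\eta$ in Theorem 1 is unavoidable in each fixed dimension. Following Vavasis (1993), first wait at every point of a grid of spacing $b=g^{1/(d_\theta+2)}$. Start Algorithm 1 from the best grid point, or from $0$ if that is not measurably worse. The initial gap is then $O(b^2)$, and the total cost is $O(b^2\,\mathcal T_k(g)\log(1/g))$.

Theorem 2 rests on two lemmas. Call an affine map $\hat f$ an *$r$-model at $\theta$* if

$$\|\hat f(\psi^*(\theta))\|\le r^2\quad\text{and}\quad\|\nabla\hat f-\nabla f(\psi^*(\theta))\|\le r.$$

The first lemma says that a velocity measurement is accurate and is taken near where it starts.

**Lemma 4.** *Suppose $\varepsilon\le\rho^2\le1$ and $\|(\theta',\mu_t)-\psi^*(\theta)\|\le4\rho$. Then Measure$(\theta')$ returns $\bar\psi=(\theta',\mu_t)+O(\varepsilon/\rho)$ and $y=f(\bar\psi)+O(\rho^2)$. It leaves the state within $O(\rho)$ of $\mu^*(\theta)$.*

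The second says that the model from the previous round is good enough for steering.

**Lemma 5.** *Let $\hat f$ be a $g$-model at $\theta$, with $\|\theta\|_\infty\le R-1$. Suppose $\mu_t$ and $\mu'$ are within $g$ of $\mu^*(\theta)$, and $\varepsilon\le g$. If $\Gamma$ is large enough and $\alpha$ is small enough, Steer$(\mu')$ deploys only models in $\Theta$ and ends within $\varepsilon+O(g/\Gamma)$ of $\mu'$. The implied constant does not depend on $\Gamma$.*

Appendix A proves these lemmas and Theorem 2. We next describe the instances for Theorem 1, whose proofs are in Appendix B.

## 5 A HARD POPULATION

### 5.1 The Dynamics

The model is $\theta=(\xi,\zeta)$ with $\zeta$ scalar, and $R=11$. The state is $\mu=(x,w_2,\dots,w_k,z)$, where $x$ has the dimension of $\xi$ and the other entries are scalars. It starts at $0$. Put

$$w_1=x_1,\qquad \beta=\xi_1-w_1,\qquad \Delta=(4^{i-1}w_i-w_1)_{i=2}^k .$$

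Given a function $F(x,\Delta)$, let $m=(1-\lambda)\mu+\lambda\Phi$, where $\lambda=2/\tau$ and

$$\Phi_x=\xi,\qquad \Phi_{w_i}=\frac{w_{i-1}}4-\frac{\mathbf 1_{i=k}}8\,\frac{\beta^2}{1+\beta^2}\quad(2\le i\le k),\qquad \Phi_z=\zeta+\arcsin F(x,\Delta).$$

Thus $x$ follows the model, the $w_i$ follow $x_1$ against a quadratic drag, and only $z$ depends on $F$. When $k=1$, the cascade and $\Delta$ are absent. Given a penalty $\Psi\ge0$, the point loss is

$$\ell(Z;\theta)=\sqrt e\,\sin(Z_{d_\mu}-\zeta)+\Psi(\xi)+\zeta^2/2 .$$

**Lemma 6.** *Suppose $F$ and $\Psi$ have $C^2$ norm $O(1)$, the latter on the cube, and $\sup|F|$ and $\sup\|\nabla F\|$ are small enough. Suppose also that $\Psi(0)=0$ and that $\Psi(\xi)\ge2$ for $\|\xi\|_\infty\ge10$. Then Assumptions 1–4 and 6 hold with a constant $\Lambda$, and*

$$\mathcal L^*(\xi,\zeta)=F(\xi,0)+\Psi(\xi)+\zeta^2/2 .$$

### 5.2 The Landscape

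Fix integers $L,p$ and let $K$ be large. In this section and Appendix B, constants depend only on $k,L,p$.

Take the complete $K$-ary tree of depth $L$. Give every non-root node an independent uniform *password* in $\{1,\dots,K\}^p$. We build a reward that can be maximized only by collecting the passwords in order.

Fix the following smooth functions.

- $\chi$ is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\chi'>0$ in between.
- $\kappa:\mathbb R\to[0,1]$ is $1$ on $[-\frac34,-\frac14]$ and $0$ outside $(-\frac78,-\frac18)$.
- $\operatorname{sat}$ is odd, nondecreasing and bounded by $9$, and is the identity on $[-8,8]$.

Choose $c_0>0$ with $c_0(1+\sup|\kappa'|)(e^{10}+3)\le\frac14$.

Level $0$ has a variable $y^0\in\mathbb R^{k-1}$. Each level $l=1,\dots,L$ has its own *clock* $s\in\mathbb R$ and two *registers* $a^0,a^1\in\mathbb R^p$. A node of height $l$ receives a function of the variables of levels $0,\dots,l$. Every leaf receives $3\chi(2-\|y^0\|)$.

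Now consider a node of height $l\ge1$. Let its children have passwords $\omega_1,\dots,\omega_K$ and functions $U_1,\dots,U_K$. Using the level-$l$ variables, put

$$D_j=\|a^{j\bmod2}-\omega_j\|,\qquad b_j=\chi(2-D_j),\qquad \tilde b_j=\chi(3-D_j),\qquad q_j=e^{-D_j^2/K^2},$$

and set $b_0=\tilde b_0=q_0=1$. The function of this node is

$$U=\operatorname{sat}(s/K)\,(2\phi-1)+\frac{c_0}K\sum_{j=1}^K\kappa(s-j)\,H_j,\tag{3}$$

where

$$\phi=b_0+\sum_{j=1}^K\chi\big(2(s-j)+\tfrac32\big)(b_j-b_{j-1}),$$

$$H_j=(\tilde b_{j-1}+\tilde b_j)\,q_{j-1}+\tilde b_{j-1}\big(e^{U_j}+\chi(U_j-2)\,q_j\big).$$

As $s$ crosses $[j-\frac34,j-\frac14]$, the value $\phi$ moves from $b_{j-1}$ to $b_j$. Advancing the clock therefore pays only if the registers hold the right passwords. The term $q_j$ points toward the next password. It is switched on when the previous password is held and $U_j$ has been made large.

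Let $r_l=K^{-1-(L-l)/2}$. Let $x$ consist of the variables of levels $1,\dots,L$, those of level $l$ multiplied by $r_l$, with the level-$1$ clock first. Let $\Delta=r_0y^0$. Define

$$F(x,\Delta)=-K^{-2}\,U_{\mathrm{root}},\qquad \Psi(\xi)=\sum_i(Kr_{l(i)})^2\operatorname{pen}\Big(\frac{\xi_i}{Kr_{l(i)}}\Big).$$

Here $l(i)$ is the level of coordinate $i$. The convex function $\operatorname{pen}$ is given by $\operatorname{pen}(0)=\operatorname{pen}'(0)=0$ and $\operatorname{pen}''(t)=\chi(|t|-7)$.

Order the non-root nodes in post-order, so that each node follows its descendants and its earlier siblings. Let $v_1<\dots<v_N$ be the leaves, where $N=K^L$. A point *hits* a node if that node's $\tilde b$ is positive there. Our first step shows that a successful learner must find the final password.

**Lemma 7.** *For large $K$, the functions $F$ and $\Psi$ satisfy the hypotheses of Lemma 6. If $\|\nabla\mathcal L^*(\xi,\zeta)\|\le K^{-5}r_1$, then $\xi$ hits the last node.*

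Next, each leaf's password is carried by a faint, localized signal. Define $F_n$ by replacing $b,\tilde b,q$ with $0$ at all nodes $\ge v_n$. It depends only on passwords of nodes before $v_n$. If $v_n$ is the $j$-th child of its parent, put

$$S_n=\big\{(x,\Delta):\ x_1/r_1\in[j-\tfrac78,\,j-\tfrac18],\ \ \|\Delta\|\le2r_0\big\}.$$

**Lemma 8.** *At a point that hits no node $\ge v_n$, we have $F=F_{n'}$ for all $n'>n$, and $|F-F_n|\le Cr_0^2\,\mathbf 1_{S_n}$.*

Finally, the population cannot be rushed from one signal to the next.

**Lemma 9.** *Let $K$ be large, and let $v_n,v_{n+1}$ be siblings. Under any deployments, moving $(x,\Delta)$ from $S_n$ to $S_{n+1}$ takes at least $c\tau r_1^{1/(2k-1)}$ steps.*

Theorem 1 follows by using the estimation error to conceal each signal for about $\tau\varepsilon/r_0^2$ steps and summing over the leaves.

## 6 CONCLUSION

Transient data can reduce the cost of a descent step from one settling time to a fraction $g^{1/(2k-1)}+\varepsilon/g^2$ of one, plus a constant number of deployments. No learner does polynomially better in all fixed dimensions. These are worst-case statements for nonlinear dynamics, and they are consistent with the larger gains that Izzo et al. observe on affine dynamics.

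### 6.1 Societal Impact

Our algorithm gains speed by deploying models whose purpose is to move the population. Our count of deployments ignores the burden that this places on the people being scored.

### 6.2 Future Work

We have not optimized the dependence on dimension. The terms involving $\varepsilon$ concern worst-case errors, as in Assumption 5. Independent sampling errors can be averaged and should obey a different law. The lag term holds even with exact observations, so it remains a lower bound in that setting.

## A PROOFS FOR §4

### A.1 Basic Properties

Assumption 1 gives $\|\mu-\mu^*(\theta)\|\le\|f(\theta,\mu)\|$ and $\|A^{-1}\|\le1$. Hence $d\mu^*/d\theta=-A^{-1}B$ has norm at most $\Lambda$, and $\mu^*$ has bounded second derivatives. All reachable states are $O(1)$, because

$$\|m(\theta,\mu)\|\le(1-1/\tau)\|\mu\|+\|f(\theta,0)\|/\tau .$$

Differentiating the Gaussian density and using Assumption 3 shows that $\nabla J$ is bounded and Lipschitz in $\mu$.

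Let $\hat f$ be an $r$-model at $\theta$, with $r\le\frac12$. Taylor's theorem gives

$$\|f(\psi)-\hat f(\psi)\|=O\big(r^2+\|\psi-\psi^*(\theta)\|^2\big).\tag{4}$$

In particular, $\hat f$ is an $O(r)$-model at any model within $O(r)$ of $\theta$. Moreover,

$$\|I+\hat A/\tau\|\le1,\quad \|\hat A^{-1}\|\le2,\quad \|\nu-\mu^*(\theta)\|\le2r^2,\quad \|G-\nabla\mathcal L^*(\theta)\|=O(r).\tag{5}$$

Suppose $\tilde\mu$ evolves under $\hat f$ with the same deployments as $\mu$. Since $m$ is nonexpansive in the state,

$$\|\mu_{t+n}-\tilde\mu_{t+n}\|\le\|\mu_t-\tilde\mu_t\|+\frac1\tau\sum_{i=0}^{n-1}\|(f-\hat f)(\theta_{t+i+1},\tilde\mu_{t+i})\|.\tag{6}$$

Finally, suppose that Fit receives $O(1)$ pairs with

$$\bar\psi_j=\psi^*(\theta)+O(\rho),\qquad y_j=f(\bar\psi_j)+O(\rho^2),\qquad \sigma_{\min}[\bar\psi_j-\bar\psi_0]_j\ge c\rho .\tag{7}$$

Then $y_j=\nabla f(\psi^*)(\bar\psi_j-\psi^*)+O(\rho^2)$. The fitted slope is therefore $\nabla f(\psi^*)+O(\rho)$, and the fitted value at $\psi^*$ is $O(\rho^2)$. So Fit returns an $O(\rho)$-model at $\theta$.

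### A.2 Measuring and Steering

*Proof of Lemma 4.* The distance to $\mu^*(\theta')$ starts at $O(\rho)$ and does not increase. Thus the state stays within $O(\rho)$ of $\mu^*(\theta)$, and $f=O(\rho)$ throughout. During the first $n-1$ steps, the state moves by $O(\rho(n-1)/\tau)=O(\varepsilon/\rho)$. This gives the claim about $\bar\psi$.

Next, $y$ differs from $\frac1n\sum_{i<n}f(\theta',\mu_{t+i})$ by at most $2\tau\varepsilon/n\le2\rho^2$. On a ball of radius $O(\rho)$, the map $f$ is affine up to $O(\rho^2)$. Hence this average is $f(\bar\psi)+O(\rho^2+\varepsilon)$. ∎

**Lemma 10.** *There is a constant $\alpha_0\in(0,\frac12]$ with the following property. Suppose $\|A\|,\|B\|\le2\Lambda$, the matrix $P=I+A/\tau$ has norm at most $1$, and $\sigma_{\min}[B,\dots,A^{k-1}B]\ge1/(2\Lambda)$. For $0<\alpha\le\alpha_0$, put $h=\lceil\alpha\tau\rceil$, $\bar\alpha=h/\tau$ and $Q=\tau^{-1}\sum_{i<h}P^iB$. Then*

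$$\mathcal K=[Q,P^hQ,\dots,P^{(k-1)h}Q]\quad\text{satisfies}\quad\sigma_{\min}(\mathcal K)\ge c\bar\alpha^k .$$

*Proof.* Note that $\alpha\le\bar\alpha\le1$. Let $M=h^{-1}\sum_{i<h}P^i$. Then $\|M-I\|\le2\Lambda\alpha$, $Q=\bar\alpha MB$ and $P^h=I+\bar\alpha MA$. For small $\alpha_0$, the matrix with blocks $(MA)^iMB$, $0\le i<k$, has $\sigma_{\min}\ge1/(4\Lambda)$. Since

$$(MA)^iMB=\bar\alpha^{-i-1}(P^h-I)^iQ,$$

that matrix equals $\mathcal K$ times a matrix of norm $O(\bar\alpha^{-k})$. ∎

*Proof of Lemma 5.* For small $g$, Lemma 10 applies to $(\hat A,\hat B)$. Let $\tilde\mu$ be the trajectory under $\hat f$ that starts at $\hat\mu_t$. The inputs must solve

$$\mathcal K\,(u_k,\dots,u_1)=\mu'-\nu-P^{kh}(\hat\mu_t-\nu).$$

The right side is $O(g)$, so $\|u_j\|=O(g\bar\alpha^{-k})$. Since $g\bar\alpha^{-k}\le g\alpha^{1-2k}=1/\Gamma$, the deployments lie in $\Theta$ for large $\Gamma$.

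The deployments and the states $\tilde\mu$ stay within $O(g\bar\alpha^{-k})$ of $\psi^*(\theta)$. By (4) and (6), the final error is at most

$$\varepsilon+k\bar\alpha\cdot O(g^2\bar\alpha^{-2k})\le\varepsilon+O(g^2\alpha^{1-2k})=\varepsilon+O(g/\Gamma).\qquad∎$$

### A.3 Convergence

*Proof of Theorem 2.* We choose $c_1$ small, then $\Gamma$ large, and then the constant $c$ of the theorem small. The implied constants in the error estimates do not depend on these choices. We maintain the following invariant at the start of each round:

$$\mathcal L^*(\theta)\le\mathcal L^*(0),\qquad \hat f\text{ is a }g\text{-model at }\theta,\qquad \|\mu_t-\mu^*(\theta)\|\le g.\tag{8}$$

By Assumption 4, it implies $\|\theta\|_\infty<R-1$.

**Initialization.** A *reset* holds the model $0$ for $O(\tau\log(1/\rho))$ steps, which brings the state within $\rho^2$ of $\mu^*(0)$. Let $h=\lceil\alpha_0\tau\rceil$. Run each of the following experiments after its own reset.

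- Run Measure$(0)$. This supplies $(\bar\psi_0,y_0)$.
- For each $i\le d_\theta$, run Measure$(\rho\mathbf e_i)$.
- For each $i\le d_\theta$ and $0\le j<k$, hold $\rho\mathbf e_i/\Lambda$ for $h$ steps, hold $0$ for $jh$ steps, and run Measure$(0)$.

Apply (6) with the true linearization of $f$ at $\psi^*(0)$. It shows that a measurement of the third kind starts at $\mu^*(0)+\rho P^{jh}Q\mathbf e_i/\Lambda+O(\rho^2)$. As $\|Q\|\le\Lambda$, Lemma 4 applies to every experiment. Up to the order of columns,

$$[\bar\psi_j-\bar\psi_0]_j=\rho\operatorname{diag}(I,\mathcal K/\Lambda)+O(\rho^2+\varepsilon/\rho).$$

Lemma 10 now gives (7), so Fit returns an $O(\rho)$-model. The state is within $O(\rho)$ of $\mu^*(0)$. Thus (8) holds for small $c_1$.

**One round.** Every steering target is within $\rho+2g^2\le2\rho$ of $\mu^*(\theta)$. By Lemma 5, the next measurement starts within $4\rho$ of $\psi^*(\theta)$. By Lemma 4, it ends within $O(\rho)\le g$ of $\mu^*(\theta)$, so Lemma 5 applies again. The measured points satisfy

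$$\bar\psi_{\mathbf e}=(\theta,\nu)+\rho\mathbf e+O(g/\Gamma+\varepsilon/\rho).$$

Our choices make this error at most $\rho/(4d)$. Hence (7) holds with $\sigma_{\min}\ge\rho/2$, and the new $\hat f$ is an $O(\rho)$-model. By (5), $\|G-\nabla\mathcal L^*(\theta)\|\le g/4$.

If the algorithm stops, its output is therefore correct. Otherwise $\langle\nabla\mathcal L^*(\theta),G/\|G\|\rangle\ge g/2$, and the step decreases $\mathcal L^*$ by at least $\rho g/2-\Lambda\rho^2/2\ge\rho g/4$. At the new $\theta$, the map $\hat f$ is still an $O(\rho)$-model, and the state is within $O(\rho)$ of equilibrium. This restores (8).

**Cost.** Since $|\mathcal L^*|\le\Lambda$, there are $O(g^{-2})$ rounds. Each takes $O(1+\tau g^{1/(2k-1)}+\tau\varepsilon/g^2)$ steps. Initialization takes $O(\tau\log(1/g))=O(\mathcal T_k(g))$ steps. ∎

*Proof of Corollary 3.* Hold $\theta$ and each $\theta+\rho\mathbf e_i$ for $O(\tau\log(1/g))$ steps. This determines $\mu^*(\theta)$ to within $O(\rho^2)$, and its Jacobian to within $O(\rho)$. The descent argument above then applies. For the lower bound, use Theorem 1 with $\eta/2$ and any $k$ with $1/(2k-1)\le\eta/2$. ∎

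## B PROOFS FOR §5

### B.1 The Dynamics

*Proof of Lemma 6.* The cascade, the drag and $\arcsin F$ contribute at most $\frac14$, $\frac18$ and $\frac18$ to $\|\partial_2\Phi\|$. Hence

$$\|\partial_2m\|\le1-\lambda/2=1-1/\tau,\qquad \sigma_{\min}(\partial_2m)\ge1-3\lambda/2\ge\tfrac14 .$$

At equilibrium, $x=\xi$, $\Delta=0$ and $z=\zeta+\arcsin F(\xi,0)$. Since $\mathbb E\sin Z=e^{-1/2}\sin a$ for $Z\sim\mathcal N(a,1)$, the formula for $\mathcal L^*$ follows. Assumptions 2–4 follow from this formula, from $f=2(\Phi-\mu)$, and from the hypotheses.

The drag has zero derivative at equilibrium. The columns of $B$ are therefore twice the coordinate vectors of $x$ and $z$. The matrix $I+A/2=\partial_2\Phi$ annihilates $\mathbf e_z$, and for $i<k$ it sends $\mathbf e_{w_i}$ to $\frac14\mathbf e_{w_{i+1}}+O(1)\mathbf e_z$. So every coordinate vector is a combination, with bounded coefficients, of the columns of $[B,\dots,A^{k-1}B]$. This is Assumption 6. ∎

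*Proof of Lemma 9.* Suppose the trip takes $M$ steps. We may assume $\lambda M\le1$, since otherwise the claim is immediate. The trip increases $w_1$ by at least $r_1/4$. Also $|\beta|\le22$ throughout, because $x$ stays in the cube. For $k=1$ this gives $22\lambda M\ge r_1/4$, as required.

For $k\ge2$, let $W_i$ be $4^{i-1}w_i$ minus the initial value of $w_1$. The updates are

$$W_1^+=W_1+\lambda\beta,\qquad W_i^+=(1-\lambda)W_i+\lambda W_{i-1}-\mathbf 1_{i=k}\,\lambda\,\frac{4^{k-1}}8\,\frac{\beta^2}{1+\beta^2}.$$

Initially, $|W_i|\le2r_0$ for all $i$. At the end, $W_k\ge r_1/4-2r_0$.

The recursion is linear apart from its forcing terms, so we can bound their contributions to the final $W_k$ separately. The initial values contribute a convex combination of themselves, which is at most $2r_0$. A unit increment of $W_1$ contributes, $j$ steps later,

$$\mathbb P\big(\mathrm{Bin}(j,\lambda)\ge k-1\big)\le(\lambda M)^{k-1}.$$

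Each drag term is multiplied by at least $(1-\lambda)^M\ge4^{-\lambda M}\ge\frac14$. Therefore

$$\frac{r_1}4-4r_0\le\lambda\sum_{t=1}^M\Big((\lambda M)^{k-1}|\beta_t|-c\beta_t^2\Big)\le C(\lambda M)^{2k-1}.$$

Since $r_0=r_1/\sqrt K$, the claim follows for large $K$. ∎

### B.2 The Landscape

Two facts follow from (3) by induction on height:

$$|U|\le10,\qquad\text{and}\qquad b_K=0\ \Longrightarrow\ U\le2.\tag{9}$$

For the first, note that $\phi\in[0,1]$ and $0\le H_j\le e^{10}+3$, and that at most one $\kappa(s-j)$ is nonzero. For the second, $U\le2$ always holds when $s\le K$, while $s\ge K$ and $b_K=0$ give $U\le0$. Both facts remain true if the numbers $b,\tilde b,q$ of the nodes are replaced by arbitrary values in $[0,1]$.

*Proof of Lemma 7.* **Smoothness.** Consider a function $U$ of height $l$. Every partial derivative of order one or two that involves a level-$i$ variable is $O(K^{i-l})$. Indeed, formula (3) involves only boundedly many terms near any point, which handles $i=l$. A derivative in a lower variable must fall on some $U_j$, and so gains the factor $1/K$. This gives the induction step.

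Since $r_i^2=K^{-2+i-L}$, first derivatives of $F$ in level-$i$ coordinates are $O(r_i)$. Second derivatives in levels $i\le i'$ are $O(r_i/r_{i'})=O(1)$. Also $|F|\le10K^{-2}$ and $r_i\le1/K$. The conditions on $\Psi$ follow from $0\le\operatorname{pen}''\le1$ and $\operatorname{pen}(t)\ge(|t|-8)_+^2/2$.

**Claim.** *Fix $\gamma>0$ and let $K$ be large enough. Let $U$ have height $l$. Consider a point with $y^0=0$ and all variables in $[-8K,8K]$. Suppose that*

$$\langle\nabla_{\mathsf a}U,\ \mathsf c-\mathsf a\rangle\le\gamma K^{i-l-4}\tag{10}$$

*for each clock or register $\mathsf a$ of each level $1\le i\le l$, and for each $\mathsf c$ with entries in $[-7K,7K]$. Then $U\ge3$ at this point.*

We induct on $l$. The case $l=0$ is immediate, so let $l\ge1$.

For $s\in[j-1,j]$, the level-$l$ registers enter $U$ only through $D_{j-1}$ and $D_j$, which use different registers. For $s\ge K$, they enter only through $D_K$. When $s\ge0$, the function $U$ is nondecreasing in each $b_i,\tilde b_i,q_i$, and these are nonincreasing in $D_i$. For any $D_i$ that enters, taking $\mathsf c=\omega_i$ in (10) gives

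$$-D_i\,\partial U/\partial D_i\le\gamma K^{-4},\tag{11}$$

and the contributions of $b_i,\tilde b_i,q_i$ to the left side are all nonnegative. We have $D_i\le9K\sqrt p$, so $D_i\ge1$ implies $-D_i\,dq_i/dD_i\ge cK^{-2}$. Consequently,

$$\text{if the coefficient of }q_i\text{ in }U\text{ is at least }c_0/K,\text{ then }b_i=1.\tag{12}$$

This holds trivially for $i=0$.

*Case 1: $s\in[j-\frac34,j-\frac14]$ for some $1\le j\le K$.* Here $\kappa(s-j)=1$ and $\kappa'(s-j)=0$.

Suppose that $b_{j-1}$ or $b_j$ is positive. Then the corresponding $\tilde b$ equals $1$, and (12) gives $b_{j-1}=1$. So $\tilde b_{j-1}=1$, and the gradient of $U$ in the lower variables is $\nabla U_j$ times a scalar of at least $c_0e^{-10}/K$. Hence $U_j$ satisfies (10) at height $l-1$, with constant $\gamma e^{10}/c_0$. By induction $U_j\ge3$, and now (12) gives $b_j=1$.

Thus $b_{j-1}=b_j\in\{0,1\}$ in every event, and $\partial_sU=\pm1/K$. Taking $\mathsf c=\pm7K$ contradicts (10). Case 1 cannot occur.

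*Case 2: all other $s$.* Now $\phi=b_i$, where $i$ is the element of $\{0,\dots,K\}$ nearest to $s$. If $i=0$, then $b_i=1$. If $i\ge1$, then $s\ge\frac34$, and $b_i\in[\frac14,\frac34]$ would contribute

$$(2s/K)\,D_i\,\chi'(2-D_i)\ge c/K$$

to (11), which is impossible. So $|2b_i-1|\ge\frac12$.

By the choice of $c_0$, the number $K\partial_sU$ is within $\frac14$ of $2b_i-1$. If it is negative, then $s>0$, and $\mathsf c=-7K$ contradicts (10). Hence $b_i\ge\frac34$ and $K\partial_sU\ge\frac14$. Taking $\mathsf c=7K$ forces $s\ge6K$. Then $U=(s/K)(2b_K-1)\ge3$, which proves the Claim.

**Conclusion.** Suppose $\|\nabla\mathcal L^*(\xi,\zeta)\|\le K^{-5}r_1$. If a level-$i$ coordinate of $\xi$ exceeded $8Kr_i$ in absolute value, the corresponding derivative of $\Psi$ would have size at least $cKr_i$. That of $F$ is $O(r_i)$, so this is impossible. All rescaled variables therefore lie in $[-8K,8K]$.

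For $\mathsf a$ and $\mathsf c$ as in (10), convexity shows that $\Psi$ has nonpositive derivative in the direction $r_i(\mathsf c-\mathsf a)$. Hence

$$K^{-2}\langle\nabla_{\mathsf a}U_{\mathrm{root}},\mathsf c-\mathsf a\rangle\le\|\nabla\mathcal L^*\|\,r_i\|\mathsf c-\mathsf a\|\le CK^{-4}r_i^2 .$$

This is (10) with $l=L$. So $U_{\mathrm{root}}\ge3$, and by (9) the last child of the root is hit. ∎

*Proof of Lemma 8.* Fix the point, and regard $U$ as a function of the numbers $b,\tilde b,q\in[0,1]$ of the nodes. By hypothesis, $b=\tilde b=0$ at all nodes $\ge v_n$. We prove two statements for the function $U$ of each ancestor of $v_n$, by induction on its height $l$:

- $U$ does not depend on $q$ at nodes $>v_n$.
- As a function of $q$ at $v_n$, it has Lipschitz constant $O(K^{-l})\mathbf 1_{S_n}$.

Let $v_n$ lie in the subtree of child $j$. Then $H_i=0$ for $i>j$. For $i<j$, the term $H_i$ involves only nodes before $v_n$. The remaining term is

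$$H_j=\tilde b_{j-1}\big(q_{j-1}+e^{U_j}+\chi(U_j-2)\,q_j\big).$$

If $l=1$, child $j$ is $v_n$. The coefficient of $q_j$ in $U$ is then $O(1/K)$, and it vanishes outside $S_n$.

If $l\ge2$, the last child of $j$ is $\ge v_n$. By (9), $U_j\le2$, so $q_j$ drops out. The induction hypothesis applies to $U_j$, and (3) supplies another factor $O(1/K)$.

The lemma follows at the root, because $K^{-2}K^{-L}=r_0^2$. ∎

### B.3 Proof of Theorem 1

Set $L=\lceil40/\eta\rceil$ and $p=4(L+11)$. Then $d=2L(2p+1)+k+1$. In each case below, we give a distribution over finitely many instances on which every deterministic learner fails with probability at least $\frac12$. Averaging over the seed extends the conclusion to randomized learners.

**The case $\varepsilon\ge7g^2$.** Apply Lemma 6 with $\Psi=\|\xi\|^2/2$ and $F=\pm4g^2\sin(x_1/(2g))$, with a uniformly random sign. Report the states that would occur with $F=0$. The error is at most $\arcsin(4g^2)\le\varepsilon$, and the output is independent of the sign. Writing $\hat\xi_1=2gu$, we have

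$$\max_\pm|\partial_{\xi_1}\mathcal L^*(\hat\theta)|=2g\,(|u|+|\cos u|)\ge2g .$$

So the learner fails for at least one sign.

**The case $\varepsilon<7g^2$.** Use the random landscape with $K=\lfloor g^{-2/(L+11)}\rfloor$. Then

$$g\le K^{-5}r_1,\qquad r_0^2\le CK^9g^2,\qquad cK^{-11}g^{-2}\le N\le g^{-2},\qquad K^{-p}\le Cg^8.\tag{13}$$

Let $X_t=(x_t,\Delta_t)$. It is determined by the deployments alone.

*Stages.* Put $h=1+\lfloor c_2\tau\varepsilon/r_0^2\rfloor$, with $c_2$ small. Starting from $t_0=0$, define

$$t_n'=\min\{t\ge t_{n-1}:X_t\in S_n\},\qquad t_n=t_n'+h,$$

where $\min\emptyset=\infty$. Stage $n$ consists of the times $t_{n-1}\le t<t_n$.

At least $N/2$ pairs $v_n,v_{n+1}$ are siblings. For each such pair, Lemma 9 gives $t_{n+1}'\ge t_n'+\max\{h,\,c\tau r_1^{1/(2k-1)}\}$. By (13),

$$t_N'\ge cK^{-20}\,\mathcal T_k(g)\ge c\,g^{40/(L+11)}\,\mathcal T_k(g)>T$$

for small $g$. So every time $t\le T$ belongs to one of the $N$ stages.

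*Reports.* All coordinates except $z$ are reported exactly. During stage $n$, let $\tilde z_t$ follow the recursion for $z$ with $F_n$ in place of $F$, starting from $\tilde z_{t_{n-1}}=z_{t_{n-1}}$. Report $\tilde z_t$ if $|\tilde z_t-z_t|\le\varepsilon$, and report $z_t$ otherwise. Assumption 5 always holds.

Call a time $t$ in stage $n$ *lucky* if $X_t$ hits a node $\ge v_n$. Suppose that $t$ is in stage $n$ and no earlier time is lucky. By Lemma 8, the recursions for $z$ and $\tilde z$ up to time $t$ are forced differently only by states $X_{t'}\in S_n$. These have $t_n'\le t'\le t_n-2$. Therefore

$$|\tilde z_t-z_t|\le C\lambda r_0^2(h-1)\le\varepsilon,$$

and the report at time $t$ is $\tilde z_t$.

*Coupling.* Let run $n$ be the interaction in which $F$, and every $F_{n'}$ with $n'>n$, is replaced by $F_n$. Run $n$ is independent of the passwords of nodes $\ge v_n$.

Suppose again that $t$ is in stage $n$ of the real run and no earlier time is lucky. We claim that the real run and run $n$ have the same deployments and reports through time $t$. This follows by induction on time. In the earlier stages, Lemma 8 gives $F=F_n$ at every visited point, so the true states and the reports agree through time $t_{n-1}$. During stage $n$, both runs report $\tilde z$.

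If the learner succeeds, its output hits the last node, by Lemma 7 and (13). Apply the coupling at the first lucky time, or at time $T$ if there is none. In either case there is an $n$ such that, *in run $n$*, the output or one of $X_0,\dots,X_T$ hits a node $\ge v_n$.

*Counting.* The point $x_t$ moves by $O(1/\tau)$ per step, and $T\le9\tau g^{-2}$. Its trajectory and the output can therefore be covered by

$$O\big(1+T/(\tau r_1)\big)=O(g^{-3})$$

balls of radius $r_1$. For a given node, each ball contains a hit for at most $9^p$ values of that node's password. There are $N$ runs and at most $2N$ nodes. By independence and (13), the probability of success is at most

$$2N^2\cdot O(g^{-3})\cdot9^pK^{-p}=O(g),$$

which is below $\frac12$ for small $g$. ∎

**Remark.** Izzo et al. measure the best deployed model, whereas we ask the learner to identify a good one. When $\varepsilon<7g^2$ and $T\le g^{-3}$, the counting step can include all deployed models at no extra cost, so the lower bound holds for their criterion as well. Some restriction on $T$ is necessary for that criterion, since blindly deploying a fine enough grid meets it.
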